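# DefenDICE: Optimal Off-Policy Confidence Intervals from Ratio Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider confidence intervals for the value of a policy in a discounted Markov decision process, computed from $n$ transitions logged by unknown behavior policies. The CoinDICE interval of Dai et al. (2020) has asymptotically exact coverage when the stationary distribution ratio lies in a given class, the $Q$-function lies in a given class, and the associated saddle point is unique. We keep only the first assumption. Building the critic by defensive forecasting, we obtain *DefenDICE*, an interval that is valid at every sample size and has asymptotically exact coverage. It attains the semiparametrically efficient length when the ratio class has entropy $o(\sqrt n)$. For $N$ candidate ratios bounded by $C$ and effective horizon $H$, its expected length is $O(\sqrt{CH/n}+CH\log N/n)$. A matching lower bound shows that this rate is minimax optimal in all four parameters, even if a class containing the $Q$-function is supplied.

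## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a policy from data that other policies collected. A decision to deploy the policy calls for an interval that is trustworthy at the available sample size and no longer than necessary. Meeting both demands is difficult in the *behavior-agnostic* setting, where the weights that correct for distribution shift must themselves be learned.

Dai et al. (2020) approached this problem with CoinDICE. Their main theorem gives asymptotically exact coverage under a correct model for the stationary distribution ratio, a correct model for the $Q$-function, and uniqueness of a saddle point. Their finite-sample theorem concerns a wider interval, of length of order $\sqrt{d\log n/n}$, where $d$ is the combined dimension of the two models. More recently, van der Laan and Kallus (2026a) showed that the ratio can be learned from a correct ratio model alone. The resulting guarantee for reweighted rewards inherits the estimation rate of the ratio. Their route to efficient estimation uses a value model and a product-rate condition (van der Laan and Kallus, 2025).

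In this work, we show that a ratio model alone supports optimal inference. Our estimator, *DEFENsive DIstribution Correction Estimation* (DefenDICE), constructs a critic under which all plausible ratios report nearly the same value. The interval is valid for every $n$ (Theorem 2). Its coverage tends to the nominal level under the ratio assumption of CoinDICE, with no condition on the $Q$-function and no uniqueness (Theorem 3). The complexity of the ratio class enters its length only at order $1/n$ (Theorem 4), and the resulting rate is optimal up to a constant (Theorem 5).

## 2 Preliminaries

Consider an MDP with state space $S$, action space $A$, rewards in $[0,1]$, initial distribution $\mu_0$ and discount $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$ and $x=(s,a)$. We take the $\sigma$-algebra on $S\times A$ to be countably generated and omit routine measurability conditions. The target policy $\pi$ has action-value function $Q^\pi\in[0,H]$, normalized discounted occupancy $d^\pi$, and normalized value $\rho_\pi=\mathbb E_{d^\pi}[r]\in[0,1]$.

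As in Dai et al. (2020), the data are $n\ge4$ i.i.d. tuples $Z=(x_0,x,r,x')$. Here $x$ has an unknown law $d^{\mathcal D}$, the MDP generates $r$ and $s'$, the action $a'$ is drawn from $\pi(s')$, and $x_0\sim\mu_0\pi$ is independent. For a function $f$, we abbreviate $f(x_0),f(x),f(x')$ to $f_0,f,f'$. The norms of $L^2(d^{\mathcal D})$ and $L^2(d^\pi)$ are $\|\cdot\|_2$ and $\|\cdot\|_\pi$. An expectation of a fitted function integrates over a fresh $Z$. The letter $c$ denotes universal constants, and $c_\alpha$ constants depending only on the level $\alpha$.

**Assumption 1 (Ratio realizability).** The ratio $\tau^*=d^\pi/d^{\mathcal D}$ exists and belongs to a known class $\mathcal W$ of functions $S\times A\to[0,C]$.

Necessarily $C\ge1$. The class need not be convex, and its members may vanish. Define the flow residual, the temporal difference and the Lagrangian by
$$
\Delta(\tau,f)=(1-\gamma)f_0+\tau\,(\gamma f'-f),\qquad \delta_Q=r+\gamma Q'-Q,\qquad \ell(\tau,Q)=\tau r+\Delta(\tau,Q).
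$$
The flow equation for $d^\pi$ states that
$$
\mathbb E\,\Delta(\tau^*,f)=0\quad\text{for every bounded } f. \tag{1}
$$
Thus $\mathbb E\,\ell(\tau^*,Q)=\rho_\pi$ for *every* critic $Q$, and $\ell(\tau,Q)-\ell(\tilde\tau,Q)=(\tau-\tilde\tau)\delta_Q$. Our critics take values in $[0,H]$, so $r+\gamma Q'\in[0,H]$ and $|\delta_Q|\le H$.

Integrating out the simulated variables $x_0$ and $a'$ gives the score $Y(\tau,Q)=\mathbb E[\ell(\tau,Q)\mid x,r,s']$. The variance
$$
\sigma_*^2=\operatorname{Var}Y(\tau^*,Q^\pi)
$$
is the semiparametric efficiency bound in the unrestricted model (Kallus and Uehara, 2022). All our proofs also apply with $\ell$ in place of $Y$. In that case $\sigma_*^2$ is the variance of the influence function of CoinDICE.

## 3 DefenDICE

The first $m$ samples, with $1\le m\le n/2$, are used to build a critic and discard implausible ratios. The remaining $k=n-m$ samples produce the interval. Besides $\alpha\in(0,1)$, the inputs are:

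- A supremum-norm $\varepsilon$-net $\mathcal W_0\subset\mathcal W$ of finite size $N$. We write $[\tau]$ for a nearest net point to $\tau$. For finite $\mathcal W$, take $\varepsilon=0$.
- A finite dictionary $\mathcal Q$ of $[0,H]$-valued functions with $0\in\mathcal Q$. We put $\varepsilon_{\mathcal Q}=\min_{q\in\mathcal Q}\|q-Q^\pi\|_\pi$, which need not be small.
- A kernel $K$ with $K(x,x)\le1$ and separable RKHS $\mathcal H$. Except in Theorem 3(b), one may take $K=0$.

### 3.1 Defensive Construction of the Critic

A critic need not approximate $Q^\pi$ to be useful. It is enough that $\mathbb E[(\tau-\tilde\tau)\delta_Q]$ be small for the ratios that the data cannot rule out.

**Example (Two candidates):** Let $Q=H\cdot\mathbf 1\{\tau>\tilde\tau\}$. Where $\tau>\tilde\tau$ we have $\delta_Q\le0$, and elsewhere $\delta_Q\ge0$. So $(\tau-\tilde\tau)\delta_Q\le0$ on every sample, whatever the dynamics. A single sign constraint can therefore be met without data. Multiplicative weights will let us meet many such constraints approximately.

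For an ordered pair $(\tau,\tilde\tau)$ in $\mathcal W_0$, write
$$
w=\frac{\tau+\tilde\tau}{2},\qquad u=\frac{\tau-\tilde\tau}{\tau+\tilde\tau}\in[-1,1]\qquad(0/0:=0).
$$
A *bet* is a function $b(x,y)$ of $x$ and a forecast $y\in[0,H]$. Let $\mathcal B$ be the list of bets
$$
\text{(I) }\ \tau-\tilde\tau,\qquad \text{(II) }\ -wu^2y/H,\qquad \text{(III) }\ \lambda\tau\,(q-y)/H,
$$
where $\tau,\tilde\tau\in\mathcal W_0$, $q\in\mathcal Q$ and $\lambda\in\{1,1/H\}$. Then $|\mathcal B|=2N^2+2N|\mathcal Q|$ and $|b|\le C$. Type I removes bias, type II supports the screening step, and type III controls variance.

Start from $p_1(b)=1/|\mathcal B|$ and $\theta_1=0\in\mathcal H$. At step $t=1,\dots,m$, form
$$
G_t(x,y)=\sum_{b\in\mathcal B}\frac{p_t(b)\,b(x,y)}{32CH}+\frac{2\theta_t(x)}{mH^2}.
$$
This has the form $g_t(x)-h_t(x)y$ with $h_t\ge0$. Let $Q_t$ be $g_t/h_t$ clipped to $[0,H]$, with $Q_t=H\cdot\mathbf 1\{g_t>0\}$ where $h_t=0$. By construction,
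$$
G_t(x,Q_t(x))\,(y-Q_t(x))\le0\qquad\text{for all } x \text{ and all } y\in[0,H]. \tag{2}
$$
With $\delta_t=\delta_{Q_t}(Z_t)$, update
$$
p_{t+1}(b)=p_t(b)\Big(1+\frac{b(x_t,Q_t(x_t))\,\delta_t}{32CH}\Big),\qquad \theta_{t+1}=\theta_t+\delta_tK(x_t,\cdot).
$$
The final critic is $\bar Q=\frac1m\sum_{t\le m}Q_t$.

### 3.2 Screening the Ratio Class

We compare candidates in pairs, using test functions weighted by $v_t=2-Q_t^2/H^2\in[1,2]$. On the sample $Z_t$, compute
$$
\Gamma_t(\tau,\tilde\tau)=\Delta\big(\tau,\;v_t\,(u^2-2u)\big),\qquad D_t(\tau,\tilde\tau)=\tfrac12\big(\Gamma_t(\tau,\tilde\tau)-\Gamma_t(\tilde\tau,\tau)\big).
$$
Swapping the pair changes the sign of $u$. The weight $v_t$ makes the comparison most sensitive where the critic's temporal differences are large, which is what yields the optimal dependence on $H$. Set
$$
\alpha_0=\frac\alpha4\min\Big\{1,\frac{CH}{n}\Big\},\qquad L=\log\frac{4|\mathcal B|^2}{\alpha_0},\qquad \kappa=8\varepsilon+\frac{416\,CL}{m}.
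$$
A net point $\tau$ *survives* if $\frac1m\sum_tD_t(\tau,\tilde\tau)\le\kappa$ for all $\tilde\tau\in\mathcal W_0$. Let $\widehat{\mathcal W}=\{\tau\in\mathcal W:[\tau]\text{ survives}\}$.

**Theorem 1 (Localization and balance).** *Under Assumption 1, the following hold together with probability at least $1-\alpha_0$. The point $\tau^\circ=[\tau^*]$ survives, and every survivor $\tau$ satisfies*
$$
\|\tau-\tau^\circ\|_2^2\le16CH\kappa,\qquad \mathbb E\big[(\tau-\tau^\circ)^2\delta_{\bar Q}^2\big]\le16CH^2\kappa,\qquad \big|\mathbb E[(\tau-\tau^\circ)\delta_{\bar Q}]\big|\le2H\kappa. \tag{3}
$$
*Moreover,*
$$
\mathbb E\,\Delta(\tau^*,\bar Q)^2\le4C(5H+4H^2\kappa),\qquad \mathbb E\,\Delta(\tau^*,\bar Q-Q^\pi)^2\le4C(26H\varepsilon_{\mathcal Q}^2+6H^3\kappa). \tag{4}
$$

The proof is in Appendix A. Surviving ratios may differ by order $\sqrt\kappa$, but the values they report differ only by order $\kappa$.

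### 3.3 The Confidence Interval

Let $\hat\rho(\tau)$ and $\hat\sigma^2(\tau)$ be the mean and unbiased sample variance of $Y(\tau,\bar Q)$ over the last $k$ samples. Write $z_\alpha=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function. Put
$$
\alpha_1=\alpha-2\alpha_0,\qquad \omega=\frac{3CH}{k}\Big(2z_{\alpha_1}\sqrt{\log(1/\alpha_0)}+3\alpha_1^{-3/2}\Big).
$$
The DefenDICE interval has endpoints
$$
l_n=\inf_{\tau\in\widehat{\mathcal W}}\Big\{\hat\rho(\tau)-\frac{z_{\alpha_1}\hat\sigma(\tau)}{\sqrt k}\Big\}-\omega,\qquad u_n=\sup_{\tau\in\widehat{\mathcal W}}\Big\{\hat\rho(\tau)+\frac{z_{\alpha_1}\hat\sigma(\tau)}{\sqrt k}\Big\}+\omega.
$$
If nothing survives, we report $[0,1]$.

**Theorem 2 (Coverage at every sample size).** *Under Assumption 1, for every choice of the inputs, $\mathbb P(\rho_\pi\in[l_n,u_n])\ge1-\alpha$.*

For the asymptotic statement, fix a countable algebra that generates the $\sigma$-algebra on $S\times A$. Enumerate as $q_1=0,q_2,\dots$ the simple functions on this algebra with values in $H\cdot(\mathbb Q\cap[0,1])$, and take $\mathcal Q=\{q_1,\dots,q_n\}$. These functions are $L^2$-dense among $[0,H]$-valued functions under every probability measure. Hence $\varepsilon_{\mathcal Q}\to0$ in every MDP, possibly very slowly.

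**Theorem 3 (Exact asymptotic coverage and efficiency).** *Fix an MDP and a data distribution satisfying Assumption 1, and use the dictionary above. Suppose that one of the following holds.*

*(a) The class $\mathcal W$, which may change with $n$, has nets with $\varepsilon=o(n^{-1/2})$ and $\log N=o(\sqrt n)$. Take $m=\min\{\lfloor n/2\rfloor,\lceil n^{3/4}\sqrt L\,\rceil\}$, so that $k/n\to1$.*

*(b) The class $\mathcal W$ is a fixed compact subset of $\mathcal H$. Take $m=\lfloor\nu n\rfloor$ for any fixed $\nu\in(0,1/2]$, and let $\varepsilon\to0$ slowly enough that $\log N=o(\sqrt n)$.*

*Then, with $\rho_k^*$ the mean of $Y(\tau^*,Q^\pi)$ over the last $k$ samples,*
$$
l_n=\rho^*_k-\frac{z_\alpha\sigma_*}{\sqrt k}+o_P(n^{-1/2}),\qquad u_n=\rho^*_k+\frac{z_\alpha\sigma_*}{\sqrt k}+o_P(n^{-1/2}).
$$
*In particular, if $\sigma_*>0$, then $\mathbb P(\rho_\pi\in[l_n,u_n])\to1-\alpha$.*

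Both theorems are proved in Appendix B. In case (a) the interval has the efficient length. In case (b) it is longer by the factor $(1-\nu)^{-1/2}$, which can be made arbitrarily close to one.

**Remark (Comparison to CoinDICE):** The stationary ratio regularity assumption of Dai et al. (2020) implies case (b). To see this, intersect their compact class with $\{0\le\tau\le C\}$, pass to its closed linear span, and rescale the kernel. Their conditions of convexity, feature regularity, zero approximation error and uniqueness are not used. A different interval is needed for this conclusion, because with inadequate features CoinDICE targets the value of a relaxed linear program, which can differ from $\rho_\pi$.

## 4 Finite-sample Analysis

Coverage needs no further correction, so it remains to bound the length.

**Theorem 4 (Finite-sample length).** *Under Assumption 1, with probability at least $1-3\alpha_0$, both of the following hold:*
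$$
u_n-l_n\le c_\alpha\Big(\sqrt{\frac{CH}{n}}+H\kappa\Big), \tag{5}
$$
$$
u_n-l_n\le\frac{2z_\alpha\sigma_*}{\sqrt k}+c_\alpha\Big(\varepsilon_{\mathcal Q}\sqrt{\frac{CH}{n}}+H^{3/2}\kappa\Big). \tag{6}
$$

For example, suppose $\mathcal W$ has a $(1/n)$-net with $\log N=O(d\log n)$. With $m=\lfloor n/2\rfloor$, $\mathcal Q=\{0\}$ and fixed $C,H$, the length is $O(n^{-1/2}+d\log n/n)$. The finite-sample interval of CoinDICE has length of order $\sqrt{d\log n/n}$ and also needs a correct $Q$-class.

Call an interval *honest for $\mathcal W$* if it has coverage at least $1-\alpha$ under every MDP and data distribution with $\tau^*\in\mathcal W$. Define the minimax length
$$
\mathfrak L=\sup_{\mathcal W}\ \inf_{I\text{ honest for }\mathcal W}\ \sup_{\tau^*\in\mathcal W}\ \mathbb E|I|.
$$
The outer supremum ranges over $(S,A,\mu_0,\pi)$ and classes of at most $N$ functions with values in $[0,C]$. The inner one ranges over MDPs and data distributions whose ratio lies in $\mathcal W$.

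**Theorem 5 (Minimax length).** *For $\alpha\le1/4$, $\gamma\ge1/2$, $C\ge4$, $N\ge2$ and $n\ge4$,*
$$
c\,\mathfrak r\le\mathfrak L\le c_\alpha\,\mathfrak r,\qquad\text{where}\quad \mathfrak r=\min\Big\{1,\ \sqrt{\frac{CH}{n}}+\frac{CH\log N}{n}\Big\}.
$$
*The upper bound is attained by $[l_n,u_n]\cap[0,1]$ with $\mathcal Q=\{0\}$ and $m=\lfloor n/2\rfloor$. The lower bound persists when a class of at most $N$ functions containing $Q^\pi$ is also given.*

Theorem 4 is proved in Appendix B and Theorem 5 in Appendix C. Thus a correct $Q$-class of the same size does not improve the worst-case rate. The scale $\sqrt n$ in Theorem 3(a) is also the right one: if $\log N/\sqrt n\to\infty$, honest intervals of length $O(n^{-1/2})$ do not exist in general.

## 5 Related Work

Asymptotic inference for OPE usually rests on doubly robust estimation, with rate conditions on both the ratio and the value function (Kallus and Uehara, 2022; Uehara et al., 2021). Shi et al. (2021) relax these conditions through higher-order debiasing, which uses an additional conditional ratio. Feng et al. (2021) and Zanette and Wainwright (2022) give non-asymptotic intervals based on a model for the value function, and the former allow dependent data. Jiang and Huang (2020) quantify approximation error with intervals that remain valid when one of the two classes is correct. Our optimization over $\widehat{\mathcal W}$ is a localized relative of theirs. Value realizability with bounded ratios is not sufficient for sample-efficient evaluation (Foster et al., 2022).

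The closest work is that of van der Laan and Kallus (2026a), who identified ratio realizability as sufficient for OPE. Their full-coverage analysis bounds the KL error of a positive ratio fitted over a convex log-ratio class. Such a bound controls the reweighted reward through its square root, which corresponds to $\sqrt{\log N/n}$ in our notation. The same authors study occupancy-weighted value fitting (2025) and calibration of fitted ratios (2026b). Van der Laan, Syrgkanis and Kallus (2026) select models through Bellman tournaments and measure ratio error in Hellinger distance. We claim no novelty for estimating the ratio without completeness, or for using pairwise comparisons to select a model. Our contribution is second-order bias without a value model, together with the coverage and minimax results that follow from it.

Related phenomena are known in one-step problems. Kim et al. (2022) use multicalibration against a propensity class to correct covariate shift. Wang and Shah (2024) obtain root-$n$ inference from a sparse propensity model with an unrestricted outcome regression. Hirshberg and Wager (2021) attain efficiency with the roles of the two nuisance functions reversed.

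Several of our tools are borrowed. The critic adapts defensive forecasting, including its kernel form (Vovk et al., 2005), and uses the multiplicative update of Cesa-Bianchi et al. (2007). Bounded pairwise tests follow the tradition of Baraud et al. (2017). Optimizing over a nuisance confidence set is due to Berger and Boos (1994). Valid and asymptotically efficient intervals for a bounded mean go back to Romano and Wolf (2000). Our lower bound perturbs two nuisance functions jointly, as in Cai and Guo (2017).

## 6 Conclusion

We have shown that a correct model for the stationary distribution ratio suffices for off-policy intervals that are valid in finite samples, asymptotically exact, and of minimax length. The results are statistical. The procedure takes time polynomial in the size of the net, which can be exponential in the dimension of the class, and we have neither optimized its constants nor tested it empirically. Oracle-efficient implementations, dependent data and the undiscounted case remain open.

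# Appendix

## A Analysis of the Critic and the Screening Step

Write $\mathbb E_t$ for expectation given $Z_1,\dots,Z_{t-1}$, which determine $Q_t$. For an expression involving $Z$ and a critic $Q$, let $\bar{\mathbb E}$ denote the average over $t\le m$ of its $\mathbb E_t$-expectation at $(Z_t,Q_t)$. Under $\bar{\mathbb E}$ we drop the index $t$ and write $\delta=\delta_Q$.

We begin with the Dirichlet-form identity familiar from temporal-difference learning.

**Lemma 1 (Energy).** *For bounded $f$, the quadratic form $\mathcal E(f)=\mathbb E[\tau^*f\,(f-\gamma f')]$ satisfies*
$$
2\mathcal E(f)=\mathbb E\big[(1-\gamma)f_0^2+\gamma\tau^*(f'-f)^2+(1-\gamma)\tau^*f^2\big].
$$
*Hence $\mathcal E$ is convex, and*
$$
\frac{\|f\|_\pi^2}{2H}\le\mathcal E(f)\le2\|f\|_\pi^2,\qquad \mathbb E[\tau^*(\gamma f'-f)^2]\le2\mathcal E(f),\qquad \mathbb E\,\Delta(\tau^*,f)^2\le4C\,\mathcal E(f).
$$

*Proof.* Applying (1) to $f^2$ gives $\gamma\mathbb E[\tau^*f'^2]=\|f\|_\pi^2-(1-\gamma)\mathbb Ef_0^2$. Expanding $(f'-f)^2$ then proves the identity, and with it the lower bound on $\mathcal E$. The upper bound follows from Cauchy–Schwarz and $\gamma\mathbb E[\tau^*f'^2]\le\|f\|_\pi^2$.

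For the remaining claims, write $\gamma f'-f=\gamma(f'-f)+(1-\gamma)(-f)$. Convexity of the square gives the first. Cauchy–Schwarz with weights $1-\gamma$, $\gamma\tau^*$ and $(1-\gamma)\tau^*$, whose sum is at most $2C$, gives the second. ∎

**Lemma 2 (Defensive forecasting).** *We always have $\|\theta_{m+1}\|_{\mathcal H}\le H\sqrt{2m}$. With probability at least $1-\alpha_0/2$, every bet $b=b(x,Q(x))$ satisfies*
$$
\bar{\mathbb E}\Big[\frac{b\delta}{H}\Big]\le\frac1{16C}\,\bar{\mathbb E}\Big[\frac{b^2\delta^2}{H^2}\Big]+\frac{32CL}{m}. \tag{7}
$$

*Proof.* Let $\Psi_t=\sum_bp_t(b)+\|\theta_t\|_{\mathcal H}^2/(mH^2)$. Applying (2) with $y=r_t+\gamma Q_t(x_t')$ gives
$$
\Psi_{t+1}-\Psi_t=G_t(x_t,Q_t(x_t))\,\delta_t+\frac{\delta_t^2K(x_t,x_t)}{mH^2}\le\frac1m.
$$
So $\Psi_{m+1}\le2$. All weights are positive, which proves the first claim.

Fix $b$ and let $X_t=b(x_t,Q_t(x_t))\delta_t/(32CH)$, so that $|X_t|\le1/32$. The bound on $\Psi_{m+1}$ gives $\prod_t(1+X_t)\le2|\mathcal B|$. Since $(1+X)^{-1}\le1-X+2X^2$ for $|X|\le1/2$, the products
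$$
\prod_{t\le j}\frac{\exp\big(\mathbb E_t[X_t-2X_t^2]\big)}{1+X_t}
$$
form a nonnegative supermartingale starting at $1$. By Markov's inequality, its final value is at most $2|\mathcal B|/\alpha_0$, except with probability $\alpha_0/(2|\mathcal B|)$. In that case $\sum_t\mathbb E_t[X_t-2X_t^2]\le L$. Multiply by $32C/m$ and take a union bound over $b$. ∎

**Lemma 3 (Pairwise comparison).** *Fix a pair $(\tau,\tilde\tau)$ and a critic $Q$ with values in $[0,H]$. Define $\Gamma$ and $D$ using $v=2-Q^2/H^2$, and put*
$$
J=(1-\gamma)u_0^2+\gamma w(u'-u)^2+(1-\gamma)wu^2+\frac{wu^2\delta^2}{H^2}.
$$
*On every sample,*
$$
\tfrac12\big(\Gamma(\tau,\tilde\tau)+\Gamma(\tilde\tau,\tau)\big)\ge J+\frac{2wu^2Q\delta}{H^2},\qquad D^2\le132\,CJ,\qquad |D|\le20C.
$$

*Proof.* We have $\tau=w(1+u)$ and $\tilde\tau=w(1-u)$. Hence, for real $y$,
$$
\tau(y^2-2y)+\tilde\tau(y^2+2y)=2w\big((y-u)^2-u^2\big),
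$$
$$
\tau(y^2-2y)-\tilde\tau(y^2+2y)=2w(uy^2-2y).
$$
Using these at $y=u'$ and $y=u$ yields
$$
\tfrac12\big(\Gamma(\tau,\tilde\tau)+\Gamma(\tilde\tau,\tau)\big)=(1-\gamma)v_0u_0^2+\gamma wv'(u'-u)^2+wu^2(v-\gamma v'), \tag{8}
$$
$$
D(\tau,\tilde\tau)=-2(1-\gamma)v_0u_0+\gamma wv'(u'-u)\big(u(u+u')-2\big)+wu(2-u^2)(v-\gamma v'). \tag{9}
$$
Here $v-\gamma v'=2/H+(\gamma Q'^2-Q^2)/H^2$. By convexity,
$$
(Q+\delta)^2=\big((1-\gamma)Hr+\gamma Q'\big)^2\le H+\gamma Q'^2.
$$
Therefore $v-\gamma v'\ge(1-\gamma)+(\delta^2+2Q\delta)/H^2$. Together with $v\ge1$, this turns (8) into the first claim.

Next,
$$
|\gamma Q'^2-Q^2|\le|\gamma Q'-Q|(\gamma Q'+Q)+\gamma(1-\gamma)Q'^2\le2H(|\delta|+1)+H,
$$
so $|v-\gamma v'|\le(5+2|\delta|)/H$. By (9),
$$
|D|\le4(1-\gamma)|u_0|+8\gamma w|u'-u|+10(1-\gamma)w|u|+4w|u||\delta|/H.
$$
This is at most $20C$. Cauchy–Schwarz gives
$$
D^2\le\big(16(1-\gamma)+64\gamma w+100(1-\gamma)w+16w\big)J\le132\,CJ.\qquad∎
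$$

**Proof of Theorem 1.**

*Step 1: the event.* Let $\eta=1/(352C)$, so that $|\eta D_t|\le1$. Then
$$
\mathbb E_t\exp(-\eta D_t)\le\exp(-\eta\,\mathbb E_tD_t+\eta^2\,\mathbb E_tD_t^2).
$$
Apply Markov's inequality to the corresponding supermartingale, and use $D^2\le132CJ$. Except with probability $N\exp(-L)\le\alpha_0/2$, every pair $(\tau,\tau^\circ)$ with $\tau\in\mathcal W_0$ satisfies
$$
\frac1m\sum_tD_t(\tau,\tau^\circ)\ge\bar{\mathbb E}D(\tau,\tau^\circ)-\frac38\bar{\mathbb E}J-\frac{352CL}{m}. \tag{10}
$$
We work on the event where (7) and (10) hold.

*Step 2: screening.* The test functions $v(u^2\pm2u)$ take values in $[-2,6]$, and $\|\tau^\circ-\tau^*\|_\infty\le\varepsilon$. So (1) gives $|\bar{\mathbb E}\Gamma(\tau^\circ,\tau)|\le8\varepsilon$. The type II bet satisfies $b^2\delta^2/H^2\le CJ$, so (7) gives
$$
-\bar{\mathbb E}\big[wu^2Q\delta/H^2\big]\le\frac1{16}\bar{\mathbb E}J+\frac{32CL}m.
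$$
Now $D(\tau,\tau^\circ)=\frac12\big(\Gamma(\tau,\tau^\circ)+\Gamma(\tau^\circ,\tau)\big)-\Gamma(\tau^\circ,\tau)$. Lemma 3 therefore implies
$$
\bar{\mathbb E}D(\tau,\tau^\circ)\ge\frac78\bar{\mathbb E}J-\frac{64CL}m-8\varepsilon.
$$
Combining this with (10),
$$
\frac1m\sum_tD_t(\tau,\tau^\circ)\ge\frac12\bar{\mathbb E}J-\kappa\qquad\text{for all }\tau\in\mathcal W_0.
$$
Since $J\ge0$ and $D_t$ is antisymmetric, $\tau^\circ$ survives. If $\tau$ survives, the left side is at most $\kappa$, so $\bar{\mathbb E}J\le4\kappa$.

*Step 3: balance.* We have $(\tau-\tau^\circ)^2=4w^2u^2\le4Cwu^2$. For a survivor, the last two terms of $J$ thus give
$$
\|\tau-\tau^\circ\|_2^2\le16CH\kappa,\qquad \bar{\mathbb E}[(\tau-\tau^\circ)^2\delta^2]\le16CH^2\kappa.
$$
Applying (7) to the type I bets $\pm(\tau-\tau^\circ)$ gives
$$
|\bar{\mathbb E}[(\tau-\tau^\circ)\delta]|\le H(\kappa+32CL/m)\le2H\kappa.
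$$
Because $\delta_{\bar Q}=\frac1m\sum_t\delta_{Q_t}$, linearity and Jensen's inequality prove (3).

*Step 4: variance.* Fix $q\in\mathcal Q$ and $\lambda\in\{1,1/H\}$. Put $f=Q-q$ and $\bar{\mathcal E}=\frac1m\sum_t\mathcal E(Q_t-q)$. Apply (7) to the type III bet of $(\tau^\circ,q,\lambda)$, multiply by $H^2/\lambda$, and use $(\tau^\circ)^2\le C\tau^\circ$. Replacing $\tau^\circ$ by $\tau^*$ on both sides costs at most $2H^2\varepsilon$, so
$$
-\bar{\mathbb E}[\tau^*f\delta]\le\frac{\lambda}{16H^2}\bar{\mathbb E}[\tau^*f^2\delta^2]+\frac{H^2\kappa}{\lambda}.
$$
Let $R=\|\mathbb E[\delta_q\mid x]\|_\pi$. Since $\delta_Q=\delta_q+\gamma f'-f$, Lemma 1 gives, for each $Q$,
$$
-\mathbb E[\tau^*f\delta_Q]\ge\mathcal E(f)-R\sqrt{2H\mathcal E(f)}\ge\tfrac12\mathcal E(f)-HR^2.
$$
Hence
$$
\tfrac12\bar{\mathcal E}\le HR^2+\frac{\lambda}{16H^2}\bar{\mathbb E}[\tau^*f^2\delta^2]+\frac{H^2\kappa}{\lambda}. \tag{11}
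$$

First take $q=0$ and $\lambda=1$. Then $R\le1$, $f^2\le H^2$, and $\bar{\mathbb E}[\tau^*\delta^2]\le2+4\bar{\mathcal E}$ by Lemma 1. So (11) and convexity give
$$
\mathcal E(\bar Q)\le\bar{\mathcal E}\le5H+4H^2\kappa.
$$

Next take $q$ attaining $\varepsilon_{\mathcal Q}$ and $\lambda=1/H$. Since $\mathbb E[\delta_{Q^\pi}\mid x]=0$, Lemma 1 gives $R^2\le2\mathcal E(q-Q^\pi)\le4\varepsilon_{\mathcal Q}^2$. It also gives $\bar{\mathbb E}[\tau^*f^2\delta^2]\le2H^3\bar{\mathcal E}$. So (11) yields $\bar{\mathcal E}\le\frac83(4H\varepsilon_{\mathcal Q}^2+H^3\kappa)$, and
$$
\mathcal E(\bar Q-Q^\pi)\le2\bar{\mathcal E}+2\mathcal E(q-Q^\pi)\le26H\varepsilon_{\mathcal Q}^2+6H^3\kappa.
$$
The last inequality of Lemma 1 now proves (4). ∎

## B Proofs for Coverage and Length

Let $\mathbb P_k$ denote the average over the last $k$ samples. Given the first $m$ samples, the scores $Y(\tau^*,\bar Q)$ are i.i.d. with mean $\rho_\pi$ and lie in an interval of length $3CH$. Call their standard deviation $\sigma$.

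We use two published facts about $k\ge2$ i.i.d. variables that lie in an interval of length $B$ and have standard deviation $\sigma$.

- Each of $\hat\sigma-\sigma$ and $\sigma-\hat\sigma$ exceeds $B\sqrt{2\log(1/\alpha_0)/(k-1)}$ with probability at most $\alpha_0$ (Maurer and Pontil, 2009, Theorem 10).
- If $\sigma>0$, the distribution function of the standardized mean is uniformly within $B/(2\sigma\sqrt k)$ of $\Phi$. This is the Berry–Esseen theorem with constant below $1/2$ (Shevtsova, 2011), since the third absolute central moment is at most $B\sigma^2$.

### B.1 Coverage

**Lemma 4 (A bounded mean).** *For such variables $X_i$ and any $a\in(0,1)$,*
$$
\mathbb P\Big(|\bar X-\mathbb EX|>\frac{z_a\sigma}{\sqrt k}+\frac{3B}{a^{3/2}k}\Big)\le a.
$$

*Proof.* Assume $\sigma>0$, and put $\beta=B/(\sigma\sqrt k)$ and $y=3a^{-3/2}\beta$. The event says that the standardized mean exceeds $z_a+y$ in absolute value. If $y\ge a^{-1/2}$, Chebyshev's inequality suffices.

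Otherwise, let $F(t)=a-2(1-\Phi(z_a+t))$. This function is increasing and concave on $[0,\infty)$, with $F(0)=0$. Since $1-\Phi(z+1)\le e^{-1/2}(1-\Phi(z))$ for $z\ge0$, we have $F(a^{-1/2})\ge F(1)\ge a/3$. Concavity gives $F(y)\ge ya^{3/2}/3=\beta$. By Berry–Esseen, the probability is at most $a-F(y)+\beta\le a$. ∎

**Proof of Theorem 2.** By Theorem 1, $\tau^*\in\widehat{\mathcal W}$ except with probability $\alpha_0$. Since $k-1\ge k/2$,
$$
\sigma\le\hat\sigma(\tau^*)+6CH\sqrt{\log(1/\alpha_0)/k}
$$
except with probability $\alpha_0$. The bound of Lemma 4 with $a=\alpha_1$, applied conditionally on the first $m$ samples, fails with probability at most $\alpha_1$. Outside these three events,
$$
|\hat\rho(\tau^*)-\rho_\pi|\le z_{\alpha_1}\hat\sigma(\tau^*)/\sqrt k+\omega,
$$
so $\rho_\pi\in[l_n,u_n]$. The failure probabilities sum to $\alpha$. ∎

### B.2 Finite-sample Length

**Proof of Theorem 4.** Condition on first $m$ samples for which the conclusions of Theorem 1 hold. For a survivor $\tau$, let $X=Y(\tau,\bar Q)-Y(\tau^\circ,\bar Q)$. By (3) and Jensen's inequality,
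$$
|X|\le CH,\qquad |\mathbb EX|\le2H\kappa,\qquad \mathbb EX^2\le16CH^2\kappa.
$$
Apply Bernstein's inequality to $X$, $-X$ and $X^2$, and note that $CL/k\le\kappa$. Except with probability $3N\exp(-L)\le\alpha_0$, all survivors satisfy
$$
|\mathbb P_kX|\le2H\kappa+c\sqrt{CH^2\kappa L/k}+cCHL/k\le cH\kappa,
$$
$$
\mathbb P_kX^2\le c\,(CH^2\kappa+C^2H^2L/k)\le cCH^2\kappa.
$$
Replacing any $\tau\in\mathcal W$ by $[\tau]$ changes the score by at most $H\min\{\varepsilon,C\}$. The sample standard deviation is a seminorm, bounded by $\sqrt2$ times the root mean square. Therefore
$$
\sup_{\tau\in\widehat{\mathcal W}}|\hat\rho(\tau)-\hat\rho(\tau^*)|\le cH\kappa,\qquad \sup_{\tau\in\widehat{\mathcal W}}|\hat\sigma(\tau)-\hat\sigma(\tau^*)|\le cH\sqrt{C\kappa}. \tag{12}
$$
Except with further probability $\alpha_0$, we have $\hat\sigma(\tau^*)\le\sigma+6CH\sqrt{L/k}$. Also $\alpha_1\ge\alpha/2$, $\omega\le c_\alpha H\kappa$ and $\sqrt{C\kappa/k}\le\kappa$. It follows that
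$$
u_n-l_n\le2z_{\alpha_1}\sigma/\sqrt k+c_\alpha H\kappa.
$$

It remains to bound $\sigma$. We have
$$
\ell(\tau^*,\bar Q)=\tau^*r+\Delta(\tau^*,\bar Q)=\ell(\tau^*,Q^\pi)+\Delta(\tau^*,\bar Q-Q^\pi)
$$
and $\mathbb E(\tau^*r)^2\le C$. By (4) and Jensen's inequality,
$$
\sigma\le c\sqrt{CH}+cH\sqrt{C\kappa},\qquad \sigma\le\sigma_*+c\sqrt{CH}\,\varepsilon_{\mathcal Q}+cH^{3/2}\sqrt{C\kappa}.
$$
As $k\ge n/2$, the first bound proves (5). The second proves (6) with $z_{\alpha_1}$ in place of $z_\alpha$.

Finally, $\mathcal E(Q^\pi)=\mathbb E[\tau^*Q^\pi r]\le H$, so $\sigma_*\le3\sqrt{CH}$ by Lemma 1. Since $z_{\alpha_1}-z_\alpha\le c_\alpha\min\{1,CH/n\}$, changing the quantile costs at most $c_\alpha CH/n\le c_\alpha H\kappa$. ∎

### B.3 Asymptotic Coverage

**Proof of Theorem 3.** In both cases $\alpha_0\to0$, $L=o(\sqrt n)$, $\kappa\to0$, $\varepsilon_{\mathcal Q}\to0$ and $\omega=o(n^{-1/2})$. The conclusions of Theorem 1 and the bounds (12) hold with probability tending to one.

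By (1) and (4), the difference $Y(\tau^*,\bar Q)-Y(\tau^*,Q^\pi)$ has conditional mean zero and conditional second moment $o_P(1)$. Hence
$$
\hat\rho(\tau^*)=\rho_k^*+o_P(n^{-1/2}),\qquad \hat\sigma(\tau^*)=\sigma_*+o_P(1).
$$
By (12), $\hat\sigma(\tau)=\sigma_*+o_P(1)$ uniformly on $\widehat{\mathcal W}$. The expansions of $l_n$ and $u_n$ therefore follow once we show that
$$
\sup_{\tau\in\widehat{\mathcal W}}|\hat\rho(\tau)-\hat\rho(\tau^*)|=o_P(n^{-1/2}). \tag{13}
$$

In case (a), $L/m=O(\sqrt L\,n^{-3/4})=o(n^{-1/2})$. So $\kappa=o(n^{-1/2})$, and (13) follows from (12).

In case (b), let $\bar\delta=\mathbb E[\delta_{\bar Q}\mid x,r,s']$ and $\hat\theta=\mathbb P_k[\bar\delta\,K(x,\cdot)]$. The reproducing property gives
$$
\hat\rho(\tau)-\hat\rho(\tau^*)=\langle\tau-\tau^*,\hat\theta\rangle_{\mathcal H}.
$$
Given the first $m$ samples, $\hat\theta$ has mean $\bar{\mathbb E}[\delta K(x,\cdot)]$ and mean squared deviation at most $H^2/k$. This mean differs from $\theta_{m+1}/m$ by an average of $\mathcal H$-valued martingale differences, and that average has mean squared norm at most $H^2/m$. Lemma 2 then gives $\|\hat\theta\|_{\mathcal H}=O_P(n^{-1/2})$.

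Let $\mathcal H_0=\{g\in\mathcal H:\|g\|_2=0\}$, a closed subspace. By separability, almost surely all its members vanish at all the sampled points $x$, so $\hat\theta\perp\mathcal H_0$. Define
$$
\psi(t)=\sup\big\{\operatorname{dist}_{\mathcal H}(\tau-\tau^*,\mathcal H_0):\ \tau\in\mathcal W,\ \|\tau-\tau^*\|_2\le t\big\}.
$$
Then $\psi(t)\to0$ as $t\to0$. Indeed, by compactness, any sequence in $\mathcal W$ with $\|\tau_j-\tau^*\|_2\to0$ has a subsequence converging in $\mathcal H$, and the limit lies in $\tau^*+\mathcal H_0$.

By (3), every $\tau\in\widehat{\mathcal W}$ has $\|\tau-\tau^*\|_2\le2\varepsilon+4\sqrt{CH\kappa}$. The left side of (13) is thus at most
$$
\psi\big(2\varepsilon+4\sqrt{CH\kappa}\big)\,\|\hat\theta\|_{\mathcal H}=o_P(n^{-1/2}).
$$

In both cases, the coverage limit follows from the central limit theorem for $\rho_k^*$. ∎

## C Proof of the Minimax Rate

**Upper bound.** We may assume $n\ge CH$, since otherwise $\mathfrak r=1$. With $\varepsilon=0$ and $\mathcal Q=\{0\}$, we have $L\le c_\alpha\big(\log N+\log(n/(CH))\big)$. Moreover,
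$$
\frac{CH}{n}\log\frac n{CH}\le\sqrt{\frac{CH}n}.
$$
So the right side of (5) is at most $c_\alpha\big(\sqrt{CH/n}+CH\log N/n\big)$. The truncated interval has length at most $1$, so the exceptional event adds at most $3\alpha_0\le CH/n$ to its expected length. Honesty is Theorem 2.

**Lower bound.** We use the following standard reduction. Let $P_0$ be an instance with value $\rho_0$. Let $\bar P$ be a mixture of the $n$-sample laws of instances that share a value $\rho_1$, and suppose $\chi^2(\bar P\,\|\,P_0^n)\le1/4$. The total variation distance is then at most $1/4$. Under $P_0$, an honest interval contains both values with probability at least $1-2\alpha-1/4\ge1/4$. Hence
$$
\mathbb E_{P_0}|I|\ge|\rho_0-\rho_1|/4. \tag{14}
$$

Take a single action and $S=[0,1]\cup\{\mathsf g,\mathsf b,\mathsf o\}$, with $\mu_0$ uniform on $[0,1]$. The three extra states are absorbing. The reward is $1$ at $\mathsf g$ and $0$ elsewhere. From $s\in[0,1]$, the chain moves to $\mathsf g$ with probability $p(s)$ and to $\mathsf b$ otherwise. Thus $\rho_\pi=\gamma\int_0^1p$.

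Let $a=2/(CH)\le1/4$. The data distribution has density $a\,h(s)$ on $[0,1]$, where $h\ge1/2$ and $\int h=1$. It puts mass $1/4$ on each of $\mathsf g$ and $\mathsf b$, and the remainder on $\mathsf o$. Then $\tau^*=C/(2h)\le C$ on $[0,1]$, and $\tau^*\le4\le C$ elsewhere. The instance $P_0$ has $h=1$ and $p=1/2$.

*The first-order term.* Take one alternative with $h=1$ and $p=1/2+t$, where $t^2=\min\{1/4,\,1/(20na)\}$. Then
$$
\chi^2=(1+4at^2)^n-1\le e^{1/5}-1<1/4.
$$
The values differ by $\gamma t\ge t/2$. Let $\mathcal W$ consist of the two ratios. Then (14) gives $\mathfrak L\ge c\min\{1,\sqrt{CH/n}\}$.

*The second-order term.* Let $\phi_1,\dots,\phi_{N-1}$ be Rademacher functions on $[0,1]$. They are orthonormal, have mean zero, and take values $\pm1$. With $t^2=\min\{1/4,\,\log N/(8na)\}$, define alternative $i$ by
$$
h=1+t\phi_i,\qquad 1-p=\frac1{2(1+t\phi_i)}\in[1/3,1].
$$
Each alternative has value $\gamma\big(1-\frac1{2(1-t^2)}\big)$, which is below $\rho_0=\gamma/2$ by at least $t^2/4$. Its one-sample likelihood ratio with respect to $P_0$ is
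$$
\Lambda_i=1+2t\,\phi_i(s)\,\mathbf 1\{s\in[0,1],\ s'=\mathsf g\}.
$$
Hence $\mathbb E_{P_0}[\Lambda_i\Lambda_j]=1+2at^2\,\mathbf 1\{i=j\}$. The uniform mixture of the alternatives therefore satisfies
$$
\chi^2=\frac{(1+2at^2)^n-1}{N-1}\le\frac{N^{1/4}-1}{N-1}\le\frac14.
$$
Let $\mathcal W$ consist of the ratios of $P_0$ and these alternatives. Then (14) gives $\mathfrak L\ge c\min\{1,CH\log N/n\}$.

The larger of the two bounds is at least $c\,\mathfrak r$. Each construction uses at most $N$ instances, so supplying the list of their $Q$-functions leaves the argument unchanged. ∎
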